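\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}

\title{Norm Convergence and Semi-convergence of Constrained\\
Block Iterative Methods for Finitely Many Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected block iterative method (P-BIM), which includes
constrained ART and SIRT, for reconstructing a function $0\le x\le 1$ from
finitely many tomographic views. Without discretization only weak convergence
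has been known. We prove that, for every measurable object and every finite
family of parallel or fan beam views, an image which nearly fits the data is
close to one which fits them exactly. Hence P-BIM converges in norm and is a
regularization method. We then determine for which parallel views
semi-convergence can occur. With two views the iteration error is
$O(k^{-1/6})$, and consistent noise of size $\delta$ changes all iterates by
$O(\delta^{1/4})$. With any three or more views the constraint makes the
problem ill-posed, even where the unconstrained problem is well-posed.
Convergence can then be arbitrarily slow, and the iteration must be stopped.
For objects with a grey outer layer we prove a Hoffman bound in $L^1$. It gives
the exact worst-case rate $k^{-1/2}$ and a total error $O(\sqrt\delta)$.
\end{abstract}

\section{Introduction}

When a computerized tomography (CT) scan consists of few views, the data leave
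much of the image undetermined, and known bounds on the attenuation become
valuable. After scaling, the reconstruction problem is
\begin{equation}\label{problem}
Ax=b,\qquad x\in C:=\{x\in L^2(D):0\le x\le1\},
\end{equation}
where $D\subset\R^2$ is bounded and open, and $A$ collects the views. It is
commonly solved by sweeping through blocks of the equations and clipping the
image after each step. We ask whether this procedure converges in norm, and how
it responds to noise. We work with functions rather than pixels, so the answers
do not depend on a grid.

\subsection{Some background}
Clipping is already present in the original algebraic reconstruction technique
(ART) \cite{GBH}. For the iteration without clipping a function space theory
followed soon. With finitely many parallel views and suitable domains and
weights, $A$ has closed range and the iterates converge linearly \cite{HS,PSS}.

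With constraints, the general theory gives weak convergence \cite{YW,Eicke};
see the survey \cite[Section 4.1]{CKR}. For general convex sets nothing more is
true \cite{Hundal}. Norm convergence follows if the sets are boundedly regular
\cite{BB}, and the usual tests for this ask for compactness, an interior point,
or finitely many linear inequalities \cite{Hoffman}. None of them applies to
\eqref{problem}. The set $C$ is not compact and has empty interior, and the
kernel and the range of $A$ are both infinite dimensional.

Our starting point is the work of Mirzapour, Cegielski and Elfving \cite{MCE}.
They prove that P-BIM converges weakly in Hilbert space, and linearly for
polyhedral constraints and finitely many equations. Their experiments use the
box constraint and parallel views. The polyhedral result applies on each pixel
grid, but gives no control as the grid is refined.

\subsection{Views}
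We write $|E|$ for Lebesgue measure, $\|\cdot\|$ and $\|\cdot\|_r$ for the
$L^2$ and $L^r$ norms, and $d$, $d_1$ for the distance to a set in $L^2$,
$L^1$. Fix $\omega\ge1$. For $i=1,\dots,q$, a \emph{view} consists of a
measurable map $\pi_i:D\to\R$, whose level sets are the rays, a measurable
weight $\omega^{-1}\le w_i\le\omega$ on $D$, and a finite Borel measure $\nu_i$
on $\R$ with $|\pi_i^{-1}(X)|\le\omega\,\nu_i(X)$ for all Borel sets $X$.
Define $R_i:L^2(D)\to L^2(\nu_i)$ through the backprojection
\[
R_i^*u=w_i\,(u\circ\pi_i),\qquad\text{and put}\quad A=(R_1,\dots,R_q).
\]
Thus $R_ix$ is the $\nu_i$-density of the image of $w_ix\,dy$ under $\pi_i$.
The views are \emph{transversal} if, for $i\ne j$, the image of Lebesgue
measure under $(\pi_i,\pi_j)$ is absolutely continuous with respect to
$\nu_i\otimes\nu_j$. This holds if the $\pi_i$ are $C^1$ with pairwise linearly
independent gradients outside a closed null set. Some examples are listed below.

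\begin{itemize}
\item \emph{Parallel views}: $w_i=1$ and $\pi_i(y)=\ip{y}{n_i}$, where the unit
vectors $n_i$ are pairwise independent. If $\nu_i$ is Lebesgue measure on an
interval, then $R_ix$ gives the integrals of $x$ along the rays, which we
denote by $P_ix$. If $\nu_i(X)=|\pi_i^{-1}(X)|$, it gives the averages, as in
ART.
\item \emph{Fan beams} from distinct sources $y_i\notin\overline D$: here
$\pi_i$ is the polar angle about $y_i$, and $w_i(y)=1/|y-y_i|$.
\item Either of these with a known bounded attenuation included in $w_i$.
\end{itemize}

Our main result states that $C$ and the affine set of solutions of $Ax=b$ are
always boundedly regular. No assumption is made on the object.

\begin{theorem}\label{T1}
Let the views be transversal, let $f\in C$, and put
$\Omega=\{x\in C:Ax=Af\}$. If $g_n\in C$ and $\|Ag_n-Af\|\to0$, then
$d(g_n,\Omega)\to0$.
\end{theorem}

\subsection{Block-iterative algorithms}
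Cover the rays by $p$ measurable blocks, and let $A_t\ne0$ and $b^t$ be the
parts of $A$ and $b$ belonging to block $t$. Let $M_t$ be bounded, selfadjoint
and strongly positive weights, and put
\[
\tilde A_t=\frac{M_t^{1/2}A_t}{\|M_t^{1/2}A_t\|},\qquad
\tilde b^t=\frac{M_t^{1/2}b^t}{\|M_t^{1/2}A_t\|}.
\]
With $P_C$ the metric projection onto $C$, P-BIM is the iteration
\begin{equation}\label{PBIM}
x^0\in C,\qquad
x^{k+1}=P_C\bigl(x^k+\lambda_k\tilde A_{t_k}^*(\tilde b^{t_k}-\tilde A_{t_k}x^k)\bigr).
\end{equation}
We fix relaxation parameters $\lambda_k\in[\varepsilon,2-\varepsilon]$, where
$0<\varepsilon<1$, and an almost cyclic control $\{t_k\}$: every block occurs
among any $s$ consecutive steps.

Call $b$ \emph{admissible} if the $p$ block steps have a common fixed point
$z$. This is the hypothesis used in \cite{MCE}. The fixed points of block $t$
are the minimizers of $\|\tilde A_tx-\tilde b^t\|$ over $C$. Hence the set of
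common fixed points is
\[
\Omega(b)=\{x\in C:Ax=Az\}.
\]
Every $b\in A(C)$ is admissible, and then $\Omega(b)$ is the solution set of
\eqref{problem}. If $p=1$ (projected SIRT), every $b$ is admissible.

\subsection{Noise-error}
Let $\bar x^k$ and $x^k$ be the iterates for exact data $\bar b$ and noisy data
$b$, with the same starting point, and put $\delta=\|b-\bar b\|$. If $x^*$ is
the limit of $\bar x^k$, then $\bar x^k-x^*$ is the \emph{iteration error} and
$x^k-\bar x^k$ the \emph{noise error}. One speaks of semi-convergence when
$x^k$ first approaches $x^*$ and later leaves it. For matrices the noise error
is studied in \cite{EHN12,EHN14,HH}. In \cite{MCE} it is bounded, for a
regularized form of \eqref{PBIM}, by a multiple of
$\sqrt k\,\delta/\underline\sigma$, where $\underline\sigma$ is the smallest
nonzero singular value of the blocks. The bounds below contain no such factor.

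\begin{theorem}\label{T2}
Let the views be transversal, $\bar b$ admissible and $b$ arbitrary.
\begin{enumerate}
\item[(i)] $\bar x^k$ converges in norm to some $x^*\in\Omega(\bar b)$,
uniformly with respect to $x^0\in C$.
\item[(ii)] $\|x^k-\bar x^k\|\le c\sqrt k\,\delta$. Hence $x^k\to x^*$ if
$k\to\infty$ and $k\delta^2\to0$.
\item[(iii)] $d(x^k,\Omega(\bar b))\to0$ if $k\to\infty$ and $\delta\to0$ in
any way.
\end{enumerate}
\end{theorem}

By (iii), semi-convergence under small noise can only be a drift along the
solution set. Whether this drift is possible depends on the number of views.

\begin{theorem}\label{T3}
For two parallel views there is a constant $c$ such that, for all admissible
$\bar b$ and $b$, all $x^0\in C$ and all $k\ge1$,
\[
\|\bar x^k-x^*\|\le c\,k^{-1/6},\qquad \|x^k-\bar x^k\|\le c\,\delta^{1/4}.
\]
In general the exponent $1/6$ cannot be improved.
\end{theorem}

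\begin{theorem}\label{T4}
Take any $q\ge3$ parallel views and any $x^0\in C$.
\begin{enumerate}
\item[(i)] There are $\bar b\in A(C)$ and $c_0>0$ with the following property.
For every $z\in\Omega(\bar b)$ there are $b_n\in A(C)$ with $b_n\to\bar b$ and
$d(z,\Omega(b_n))\ge c_0$. In particular, for $z=x^*$, the iterates $x_n^k$
with data $b_n$ satisfy
\[
\lim_{n\to\infty}\inf_k\|x_n^k-x^*\|=0,\qquad
\lim_{k\to\infty}\|x_n^k-x^*\|\ge c_0\quad\text{for every }n.
\]
\item[(ii)] For every positive sequence $\epsilon_k\to0$ there is
$\bar b\in A(C)$ with $\limsup_k\|\bar x^k-x^*\|/\epsilon_k=\infty$.
\end{enumerate}
\end{theorem}

This ill-posedness is caused by the constraint; see Remark \ref{closed}. A
similar change between two and three directions is known for finite lattice
sets in discrete tomography \cite{AG,vD}. That problem is not convex, and the
instability there is measured by counting points. Theorem \ref{T4} concerns a
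convex problem and an error of fixed size in $L^2(D)$.

A rate for $q\ge3$ therefore requires an assumption on the object. We say that
$f\in C$ has a \emph{grey skin} if there is a connected open set $O$, on which
$f$ is locally bounded away from $0$ and $1$, such that the closed convex hull
$K$ of $O$ lies in $D$, has no corner, and contains the support of $f$. An
example is an ellipse in a zero background with a grey outer layer and
arbitrary contents.

\begin{theorem}\label{T5}
Take any $q\ge2$ parallel views, let $f$ have a grey skin, and let $\bar b=Af$.
There is a constant $c$, depending on $f$, such that
\begin{equation}\label{hoffman}
d_1(g,\Omega(\bar b))\le c\sum_{i=1}^q\|P_ig-P_if\|_1\qquad\text{for all }g\in C,
\end{equation}
and $c^{-1}k^{-1/2}\le\sup_{x^0\in C}\|\bar x^k-x^*\|\le c\,k^{-1/2}$ for
$k\ge1$. Hence $\|x^k-x^*\|=O(\sqrt\delta)$ for $k=\lceil1/\delta\rceil$.
\end{theorem}

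\subsection{Organization}
Theorem \ref{T1} is proved in Section \ref{S2}. In Section \ref{S3} we deduce
Theorem \ref{T2}, and also treat the nonnegativity constraint. Section \ref{S4}
contains the proofs of Theorems \ref{T3} and \ref{T5}, and Section \ref{S5} the
construction behind Theorem \ref{T4}. The letter $c$ denotes positive constants
which may change from line to line.

\section{Hilbert space analysis}\label{S2}

In this section the views are transversal. The proof of Theorem \ref{T1} is by
duality. If $g_n$ stays away from $\Omega$, this is certified by a sum of
backprojections, whose terms may be very large and may cancel. We show that the
terms can be truncated at a level independent of $n$. A bounded certificate is
incompatible with $Ag_n\to Af$.

\subsection{Good sets}
Call a measurable set $G\subset D$ \emph{good} if there are $\kappa,\eta>0$
such that
\begin{enumerate}
\item[(G1)] for $i\ne j$, the image of Lebesgue measure on $G$ under
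$(\pi_i,\pi_j)$ is at most $\kappa\,\nu_i\otimes\nu_j$;
\item[(G2)] almost everywhere, $\ell_i:=R_i(w_i1_G)$ is either zero or at least
$\eta$.
\end{enumerate}
Condition (G2) says that a ray either misses $G$ or meets it substantially.

\begin{lemma}\label{core}
Let $m\ge0$ be integrable on $D$, and let $\gamma>0$. There is a good set $G$
with $\inf_Gm>0$ and $\int_{D\setminus G}m\le\gamma$.
\end{lemma}

\begin{proof}
Start from $\{m\ge\epsilon\}$, where $\epsilon|D|\le\gamma/2$. It suffices to
make this set good by removing a set of arbitrarily small measure. Let $k_{ij}$
be the densities given by transversality, and remove the points where some
$k_{ij}(\pi_i,\pi_j)$ exceeds $\kappa$. The loss tends to zero as
$\kappa\to\infty$, and every subset of the remainder satisfies (G1).

Next visit the views cyclically, infinitely often. At a visit to view $i$,
compute $\ell_i$ for the current set, and remove all rays with
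$0<\ell_i<\eta$. A ray is removed at most once, so the total loss is at most
$\omega^2\eta\sum_i\nu_i(\R)$. Let $G$ be the intersection of the successive
sets. The functions $\ell_i$ decrease to $R_i(w_i1_G)$, which therefore
satisfies (G2).
\end{proof}

For a good set put $Y_i=\{\ell_i>0\}$ and
$\mathcal Y=\bigoplus_iL^2(Y_i,\nu_i)$. Functions are extended by zero. Let
$B:L^2(G)\to\mathcal Y$ be the restriction of $A$. The compactness argument in
the next lemma is classical, cf.\ \cite{PSS,BF}.

\begin{lemma}\label{fredholm}
Let $G$ be good. Then $B$ has closed range, and there is $c=c(G)$ such that
\begin{enumerate}
\item[(i)] every bounded $r\in\ran B$ equals $B\phi$ for some $\phi$ with
$\|\phi\|_\infty\le c\|r\|_\infty$;
\item[(ii)] $\|u\|_1\le c\|B^*u\|_1$ for all $u\in\ran B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $BB^*=\mathsf L+\mathsf K$. The diagonal part $\mathsf L$ multiplies
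the $i$th component by $\ell_i\in[\eta,\omega^3]$. By (G1), the off-diagonal
part $\mathsf K$ consists of integral operators with kernels bounded by
$\omega^2\kappa$. So $\mathsf K$ is compact, and it maps $L^2$ boundedly into
$L^\infty$. Hence $BB^*$ is a Fredholm operator, and $\ran B=\ran BB^*$ is
closed. For $r\in\ran B$ put $u=(BB^*)^\dagger r$ and $\phi=B^*u$. Then
$B\phi=r$, $\|u\|\le c\|r\|$, and
\begin{equation}\label{u}
u=\mathsf L^{-1}(r-\mathsf Ku).
\end{equation}
This proves (i).

The kernel of $B^*$ is finite dimensional, and its elements
$v=-\mathsf L^{-1}\mathsf Kv$ are bounded. So for $u\in\ran B$, the orthogonal
projection $r$ of $\sign u$ onto $\ran B$ satisfies $\|r\|_\infty\le c$. With
$\phi$ from (i), we get $\|u\|_1=\ip ur=\ip{B^*u}\phi\le c\|B^*u\|_1$.
\end{proof}

\subsection{A truncation inequality}
Let $T_N(a)=\max\{-N,\min\{a,N\}\}$ and $a_\pm=\max\{\pm a,0\}$. For a number
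$f\in[0,1]$ put
\[
\Psi_f(a)=\max_{-f\le e\le1-f}ae=(1-f)a_++fa_-.
\]
It is essential that the constant below does not depend on $f$.

\begin{lemma}\label{trunc}
Let $\xi_0$ be a constant, let $\xi_1,\dots,\xi_q$ be pairwise independent
integrable random variables with mean zero, and put $U=\sum_{i=0}^q\xi_i$. Let
$\sigma$ and $e$ be random variables with $|\sigma|\le1$, $-f\le e\le1-f$ and
$\E e=0$. For $j\ge1$ put $U_j=\sum_{i=0}^qT_{N_{ij}}(\xi_i)$, where
$(q+1)2^j\le N_{ij}\le\omega^2(q+1)2^j$. Then, with
$v=\E\Psi_f(\sigma-U)$ and a constant $c_1=c_1(q,\omega)$,
\[
\frac1J\sum_{j=1}^J\E[(\sigma-U_j)e]\le v+\frac{c_1}J(1+v)
\qquad\text{for all }J\ge1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B_j$ be the event that $\xi_i>2^j$ and $\xi_l<-2^j$ for some $i$
and $l$. Outside $\mathcal B_j$ we claim that
\[
(\sigma-U_j)e\le\Psi_f(\sigma-U_j)\le\Psi_f(\sigma-U).
\]
This is clear if no term is truncated. If $\xi_i>N_{ij}$, then all other terms
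are at least $-2^j$. So $U\ge U_j\ge2^j\ge\sigma$, and the claim follows. The
case $\xi_i<-N_{ij}$ is symmetric. On $\mathcal B_j$ we use
$(\sigma-U_j)e\le c\,2^j|e|$. It remains to show that
\begin{equation}\label{bad}
\sum_{j\ge1}2^j\,\E\bigl[|e|1_{\mathcal B_j}\bigr]\le c\,(1+v).
\end{equation}

Changing all signs and replacing $f$ by $1-f$ if necessary, we may assume that
$f\le1/2$. Put $L=\E|U|$ and $L_-=\E U_-$. Since $\Psi_f$ is $1$-Lipschitz, we
have $\E\Psi_f(-U)\le1+v$. Hence
\[
fL\le1+v,\qquad L_-\le2(1+v).
\]
As $\E|e|=2\E e_-\le2f$, the terms of \eqref{bad} with $2^j\le2L$ contribute at
most $8fL$.

Let now $2^j>2L$, and note that $|\xi_0|=|\E U|\le L$. Pairwise independence
gives $\E[U\mid\xi_i]=\xi_0+\xi_i$ for $i\ge1$. By Jensen's inequality,
$\E(\xi_0+\xi_i)_+\le L$ and $\E(\xi_0+\xi_i)_-\le L_-$. Therefore
\[
\Pb(\xi_i>2^j)\le2^{1-j}L,\qquad\Pb(\xi_l<-2^j)\le2^{1-j}L_-.
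\]
Using pairwise independence again, $\Pb(\mathcal B_j)\le4q^2LL_-4^{-j}$. So
these terms contribute at most $4q^2L_-$, and \eqref{bad} follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
We use the basic theorem on Young measures \cite[Chapter 6]{Ped}. If $z_n$ is
bounded in $L^1(G;\R^N)$, there is a measurable family of probability measures
$\Pb_y$ on $\R^N$ such that, along a subsequence,
\[
\int_GF(y,z_n(y))\,dy\to\int_G\E_yF(y,\cdot)\,dy
\]
for every bounded $F$ which is measurable in the first variable and continuous
in the second. If $F$ is nonnegative instead of bounded, the lower limit of the
left side is at least the right side.

Suppose that the theorem fails. Passing to a subsequence, we have
$d(g_n,\Omega)^2\ge2\rho>0$, and $g_n$ converges weakly to a point of $\Omega$.
We may take this point as $f$. Put
\[
e_n=g_n-f,\qquad\sigma_n=g_n-P_\Omega g_n.
\]
Then $e_n\rightharpoonup0$, $\|Ae_n\|\to0$ and $|\sigma_n|\le1$. By the
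characterization of the metric projection,
\begin{equation}\label{sep}
\ip{\sigma_n}{g-f}\le\ip{\sigma_n}{e_n}-2\rho\qquad\text{for all }g\in\Omega.
\end{equation}
We may assume that $\ip{\sigma_n}{e_n}$ has a limit $\Sigma\le|D|$.

Let $\gamma>0$, and take $G$ from Lemma \ref{core} with $m=\min\{f,1-f\}$.
Since $|e_n|\le e_n+2f$ and $|e_n|\le-e_n+2(1-f)$, weak convergence gives
\begin{equation}\label{outside}
\limsup_n\int_{D\setminus G}|e_n|\le2\gamma.
\end{equation}

\emph{Step 1: multipliers.} The set $\mathcal E=\{e\in L^2(G):f+e\in C\}$ is
convex and weakly compact. By the minimax theorem \cite{Sion},
\[
\max_{e\in\mathcal E,\ Be=0}\ip{\sigma_n}e
=\inf_{u\in\mathcal Y}\max_{e\in\mathcal E}\ip{\sigma_n-B^*u}e
=\inf_{u\in\mathcal Y}\int_G\Psi_f(\sigma_n-B^*u).
\]
By \eqref{sep} there are $u_n\in\ran B=(\ker B^*)^\perp$ with
\begin{equation}\label{dual}
\int_G\Psi_f(\sigma_n-B^*u_n)\le\ip{\sigma_n}{e_n}-\rho.
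\end{equation}
On $G$ we have $\Psi_f(a)\ge|a|\inf_Gm$. So $B^*u_n$ is bounded in $L^1$, and
by Lemma \ref{fredholm}(ii) so is $u_n$.

\emph{Step 2: independence.} Pass to a subsequence along which
$(u_{n,1}\circ\pi_1,\dots,u_{n,q}\circ\pi_q,\sigma_n,e_n)$ has a Young measure
$\Pb_y$ on $G$. Denote the coordinates by $u_1,\dots,u_q,\sigma,e$. For almost
every $y$ the $u_i$ are integrable, $|\sigma|\le1$, $-f(y)\le e\le1-f(y)$, and
$\E_ye=0$.

Let $\varphi$ and $\psi$ be bounded and continuous, and let $i\ne j$. Along a
further subsequence, $\varphi(u_{n,i})\rightharpoonup\alpha$ in $L^2(Y_i)$ and
$\psi(u_{n,j})\rightharpoonup\beta$ in $L^2(Y_j)$. Then
$\E_y\varphi(u_i)=\alpha(\pi_iy)$ and $\E_y\psi(u_j)=\beta(\pi_jy)$. For
measurable $E\subset G$, the bilinear form
$(\alpha',\beta')\mapsto\int_E(\alpha'\circ\pi_i)(\beta'\circ\pi_j)$ has a
bounded kernel by (G1). It is therefore compact, and passing to the limit gives
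\[
\int_E\E_y[\varphi(u_i)\psi(u_j)]\,dy=\int_E\E_y\varphi(u_i)\;\E_y\psi(u_j)\,dy.
\]
Using countably many $\varphi$ and $\psi$, we find that $u_1,\dots,u_q$ are
pairwise independent under almost every $\Pb_y$. Taking $\varphi=T_N$ and
letting $N\to\infty$, we also find that $\E_yu_i=\bar u_i(\pi_iy)$ for a
measurable function $\bar u_i$ on $Y_i$.

\emph{Step 3: truncation.} Put
\[
U=\sum_{i=1}^qw_i(y)u_i,\qquad\xi_0=\E_yU,\qquad
\xi_i=w_i(y)\bigl(u_i-\bar u_i(\pi_iy)\bigr).
\]
By \eqref{dual},
\begin{equation}\label{V}
V:=\int_G\E_y\Psi_{f(y)}(\sigma-U)\,dy\le\Sigma-\rho\le|D|.
\end{equation}
With $N_j=\omega(q+1)2^j$, the variables
\[
U_j=T_{N_j}(\xi_0)+\sum_{i=1}^qw_i(y)\,T_{N_j}\bigl(u_i-\bar u_i(\pi_iy)\bigr)
\]
have the form required in Lemma \ref{trunc}, since $wT_N(a)=T_{wN}(wa)$. Let
$v_n\in\mathcal Y$ have the components $T_{N_j}(u_{n,i}-\bar u_i)$. By
$\E_ye=0$ and \eqref{outside},
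\[
\int_G\E_y[U_je]\,dy=\lim_n\int_Ge_nA^*v_n
=\lim_n\Bigl(\ip{Ae_n}{v_n}-\int_{D\setminus G}e_nA^*v_n\Bigr)
\le2q\omega N_j\gamma.
\]
Also $\Sigma\le\int_G\E_y[\sigma e]\,dy+2\gamma$, by \eqref{outside}. Integrating
the inequality of Lemma \ref{trunc} over $G$, we obtain
\[
\Sigma\le V+\frac{2c_1|D|}J+2(q\omega N_J+1)\gamma.
\]
With \eqref{V} this gives $\rho\le2c_1|D|/J+2(q\omega N_J+1)\gamma$. Nothing
here depends on $G$. Letting first $\gamma\to0$ and then $J\to\infty$, we reach
a contradiction. \qed

\section{P-BIM and its noise error}\label{S3}

The following lemma is the usual Landweber computation, combined with firm
nonexpansiveness of $P_C$. It holds for every closed convex set $C$.

\begin{lemma}\label{noise}
Let $x^k$ and $\bar x^k$ be generated by \eqref{PBIM} from arbitrary data
$b,\bar b$ and possibly different starting points. Put $z^k=x^k-\bar x^k$, and
let $\delta_k$ be the difference of the two vectors $\tilde b^{t_k}$. Then
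\begin{align}
\|z^{k+1}\|^2&\le\|z^k\|^2+\frac{\lambda_k}{2-\lambda_k}\|\delta_k\|^2
\le\|z^k\|^2+c\,\delta^2,\label{N1}\\
\|z^{k+s}\|^2&\le\|z^k\|^2-c^{-1}\|Az^k\|^2+c\,\delta^2,\label{N2}
\end{align}
where $c$ depends only on $\varepsilon$, $s$ and the operators $A_t$, $M_t$.
\end{lemma}

\begin{proof}
Put $r_k=\delta_k-\tilde A_{t_k}z^k$ and
$\mu_k=z^{k+1}-z^k-\lambda_k\tilde A_{t_k}^*r_k$. Since $P_C$ is firmly
nonexpansive and $\|\tilde A_{t_k}\|=1$,
\[
\|z^{k+1}\|^2+\|\mu_k\|^2\le\|z^k+\lambda_k\tilde A_{t_k}^*r_k\|^2
\le\|z^k\|^2+2\lambda_k\ip{r_k}{\delta_k}-\lambda_k(2-\lambda_k)\|r_k\|^2.
\]
Maximizing the right side over $r_k$ gives \eqref{N1}. Keeping half of the last
term gives instead
\[
\|z^{k+1}\|^2\le\|z^k\|^2-\tfrac\varepsilon2\|r_k\|^2-\|\mu_k\|^2+c\,\delta^2.
\]
Each block $t$ equals $t_l$ for some $k\le l<k+s$, and then
$\|\tilde A_tz^k\|\le\|r_l\|+\|\delta_l\|+\|z^l-z^k\|$. As
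$\|z^{j+1}-z^j\|\le2\|r_j\|+\|\mu_j\|$, it follows that
\[
\|Az^k\|^2\le c\sum_{j=k}^{k+s-1}\bigl(\|r_j\|^2+\|\mu_j\|^2\bigr)+c\,\delta^2.
\]
The last two displays yield \eqref{N2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $\Omega=\Omega(\bar b)$ and $D_k=d(x^k,\Omega)$. Every $z\in\Omega$ is a
constant run of P-BIM with data $\bar b$, and $Az$ does not depend on $z$.
Taking $z=P_\Omega x^k$ in \eqref{N2} gives
\begin{equation}\label{D}
D_{k+s}^2\le D_k^2-c^{-1}\|Ax^k-Az\|^2+c\,\delta^2.
\end{equation}
Let $\epsilon>0$. By Theorem \ref{T1} there is $\tau>0$, independent of the
run, such that $D_k\ge\epsilon$ implies $c^{-1}\|Ax^k-Az\|^2\ge2\tau$. Let
$c\,\delta^2\le\min\{\tau,\epsilon^2\}$. Then $D_{k+s}^2\le D_k^2-\tau$ if
$D_k\ge\epsilon$, and $D_{k+s}^2\le2\epsilon^2$ otherwise. Since $D_k^2\le|D|$,
we get $D_k^2\le2\epsilon^2$ for all $k\ge s(2+|D|/\tau)$. This proves (iii).

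By \eqref{N1}, the distance $\|\bar x^k-z\|$ is nonincreasing for each
$z\in\Omega$. Hence
\begin{equation}\label{fejer}
\|\bar x^l-\bar x^k\|\le2\,d(\bar x^k,\Omega)\qquad(l\ge k).
\end{equation}
Together with the case $\delta=0$ above, this proves (i). Finally, (ii) follows
by summing \eqref{N1}.
\end{proof}

\begin{remark}
Discretize \eqref{PBIM} by averaging over pixels and detector cells of size
$h$, keeping the step sizes. The averaging operators tend strongly to the
identity, so the discrete iterates $\bar x_h^k$ tend to $\bar x^k$ for each
$k$. By Theorem \ref{T2}, the number of steps needed to come within a given
distance of $x^*$ stays bounded as $h\to0$. Weak convergence does not imply
this.
\end{remark}

Without the upper bound we obtain a slightly weaker conclusion.

\begin{proposition}\label{cone}
Let the views be transversal, replace $C$ by $\{x\in L^2(D):x\ge0\}$, and let
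$\bar b\in A(C)$. Then $\bar x^k$ converges to a solution in $L^r(D)$ for every
$1\le r<2$.
\end{proposition}

\begin{proof}
By Lemma \ref{noise}, the sequence is Fej\'er monotone with respect to the
solution set $\Omega$, and $A\bar x^k\to\bar b$. So it converges weakly to some
$x^*\in\Omega$. Put $e^k=\bar x^k-x^*$. Expand
$\|\bar x^l-z\|^2\le\|\bar x^k-z\|^2$ about $x^*$, and let $l\to\infty$. This
gives
\begin{equation}\label{opial}
2\sup_{z\in\Omega}\ip{e^k}{z-x^*}\le\|e^k\|^2-\lim_l\|e^l\|^2\to0.
\end{equation}
Take $G$ from Lemma \ref{core} with $m=x^*$, so that \eqref{outside} holds for
$e^k$. Pass to a subsequence which realizes $\limsup\|e^k\|_1$ and along which
$1_G\sign e^k\rightharpoonup\sigma$. Put $h^k=1_G\sign e^k-\sigma$ and
$u^k=(BB^*)^\dagger Bh^k$.

By the proof of Lemma \ref{fredholm}, the functions $h^k-B^*u^k$ are uniformly
bounded, vanish outside $G$, and lie in $\ker A$. So a fixed positive multiple
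of them belongs to $\Omega-x^*$. By \eqref{opial},
\[
\int_G|e^k|=\ip{e^k}{h^k}+o(1)\le\ip{e^k}{B^*u^k}+o(1).
\]
Since $u^k\rightharpoonup0$ and $\mathsf K$ is compact, \eqref{u} allows us to
replace $u^k$ by $v^k=\mathsf L^{-1}Bh^k$. The components of $v^k$ are bounded
by $2\omega$. Therefore
\[
\int_G|e^k|\le\ip{Ae^k}{v^k}+2q\omega^2\int_{D\setminus G}|e^k|+o(1).
\]
Hence $\limsup\|e^k\|_1\le2\gamma(1+2q\omega^2)$ for every $\gamma>0$. As $e^k$
is bounded in $L^2$, the result follows by interpolation.
\end{proof}

\section{Rates of convergence}\label{S4}

From now on the views are parallel. For every choice of the $\nu_i$ we have
$\sum_i\|P_ig\|_1\le c\|Ag\|$. Conversely, $\|Ag\|$ is at most a constant times
the supremum of the moduli of the averages of $g$ over the rays. Also
$d(g,\Omega)^2\le d_1(g,\Omega)$ for $g\in C$ and $\Omega\subset C$.

Error bounds give rates in the standard way. Suppose that
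$d(g,\Omega)^a\le c\|Ag-Az\|$ for all $g\in C$, where
$z\in\Omega=\Omega(\bar b)$ and $a>1$. For $\delta=0$, \eqref{D} becomes
$D_{k+s}^2\le D_k^2-c^{-1}D_k^{2a}$. So $D_k^{2-2a}$ grows by at least a fixed
amount in every $s$ steps, and \eqref{fejer} gives
\begin{equation}\label{upper}
\|\bar x^k-x^*\|\le c\,k^{-1/(2a-2)}.
\end{equation}
In the other direction, every $g\in C$ is a constant run with data $Ag$. So by
\eqref{N1} the run with data $\bar b$ and $x^0=g$ satisfies
\begin{equation}\label{lower}
\|\bar x^k-x^*\|\ge d(g,\Omega)-c\sqrt k\,\|Ag-\bar b\|.
\end{equation}

\subsection{Two views}
The counting argument in the next proof is a continuous form of the bound on
the number of edges used by an acyclic flow, cf.\ \cite{KL}.

\begin{proposition}\label{two}
For two parallel views there is $c$ such that, for all $f,g\in C$,
\[
d_1(g,\Omega(Af))\le c\,\bigl(\|P_1(g-f)\|_1+\|P_2(g-f)\|_1\bigr)^{1/2}.
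\]
\end{proposition}

\begin{proof}
Let $J_i\supset\pi_i(D)$ be bounded intervals. For $n\ge1$ let $g_n$ minimize
$\|x-g\|^2+n\sum_i\|P_i(x-f)\|^2$ over $C$. Comparison with $x=f$ shows that
$P_ig_n\to P_if$. The optimality condition has the form
$g_n=P_C(g+u\circ\pi_1-v\circ\pi_2)$, with $u\in L^2(J_1)$ and $v\in L^2(J_2)$.
So wherever $e=g_n-g$ is nonzero, it has the sign of
$u\circ\pi_1-v\circ\pi_2$. Put
\[
F(a)=|\{v<a\}|+|\{v\le a\}|,\qquad\Phi=F(u\circ\pi_1)-F(v\circ\pi_2).
\]
The function $F$ is nondecreasing and bounded by $2|J_2|$. Hence
\[
\int|e|\,|\Phi|=\int e\,\Phi\le c\,\Delta_n,\qquad
\Delta_n:=\|P_1e\|_1+\|P_2e\|_1.
\]
For $a<a'$, the difference $F(a')-F(a)$ is at least $|\{a<v\le a'\}|$ and at
least $|\{a\le v<a'\}|$. Thus for each $a$ and each $\tau>0$,
\[
\bigl|\{v\ne a,\ |F(v)-F(a)|\le\tau\}\bigr|\le2\tau.
\]
By Fubini's theorem, $|\{e\ne0,\ |\Phi|\le\tau\}|\le c\tau$. As $|e|\le1$, we
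get $\|e\|_1\le c\tau+c\Delta_n/\tau$, and so
$\|g_n-g\|_1\le c\,\Delta_n^{1/2}$. A weak cluster point of $g_n$ lies in
$\Omega(Af)$ and satisfies the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Proposition \ref{two}, \eqref{upper} holds with $a=4$ and a constant
independent of the data. Use \eqref{N1} up to step $n$, and \eqref{fejer} for
both runs afterwards. This gives
$\|x^k-\bar x^k\|\le c(\sqrt n\,\delta+n^{-1/6})$ for all $k$ and $n\ge1$. For
$0<\delta\le1$ take $n=\lceil\delta^{-3/2}\rceil$. For $\delta>1$ use that $C$
is bounded.

For sharpness take $D=(0,1)^2$, $\pi_i(y)=y_i$, $f=1_{\{y_2>y_1\}}$ and
$\bar b=Af$. The data determine $\int(y_2-y_1)x$, and $f$ is the only maximizer
of this integral over $C$. So $\Omega=\{f\}$. Let $\chi\ne0$ be smooth with
compact support in $(0,1)$ and $0\le\chi\le1$. For small $\tau$ put
\[
g=f-\chi\bigl(\tfrac{y_1+y_2}2\bigr)\sign(y_2-y_1)\,1_{\{|y_2-y_1|<\tau\}}\in C.
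\]
Then $\|g-f\|\ge c^{-1}\tau^{1/2}$. On each ray the two halves of the band
cancel to first order, so $\|Ag-Af\|\le c\tau^2$. Now apply \eqref{lower}, with
$\tau$ a small multiple of $k^{-1/3}$.
\end{proof}

\subsection{Objects with a grey skin}
The first two steps below adapt the rounding of transport plans in \cite{AWR}.

\begin{proof}[Proof of Theorem \ref{T5}]
Put $b_i=P_if$, $J_i=\pi_i(O)$ and $\Pi=D\cap\bigcap_i\pi_i^{-1}(J_i)$. The
$J_i$ are open intervals, $f$ vanishes almost everywhere outside $\Pi$, and
$b_i$ vanishes outside $J_i$. We first show that, for some $\eta>0$,
\begin{equation}\label{room}
P_i\bigl((1-f)1_\Pi\bigr)\ge2\eta\quad\text{almost everywhere on }J_i.
\end{equation}
By compactness it suffices to prove this near each point of $\overline{J_i}$.
Near a point of $J_i$, use a small disc in $O$. An endpoint of $J_i$
corresponds to a supporting line of $K$. Since $K$ has no corner, its contact
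points satisfy $\pi_j\in J_j$ for all $j\ne i$. Hence this line contains the
centre of a disc which lies in $D\setminus K$ and in all $\pi_j^{-1}(J_j)$,
$j\ne i$. On that disc $f=0$, and \eqref{room} follows.

Choose compact intervals $J_j'\subset J_j$, and put
$W_i=D\cap\bigcap_{j\ne i}\pi_j^{-1}(J_j')$. If the sets $J_j\setminus J_j'$
are short enough, \eqref{room} gives
\begin{equation}\label{room2}
P_i1_{W_i}\ge b_i+\eta\quad\text{on }J_i.
\end{equation}
Let now $g\in C$ and $\Delta=\sum_i\|P_ig-b_i\|_1$.

\emph{Step 1: remove the excess.} Put
$g_0=g\prod_i\min\{1,b_i/P_ig\}\circ\pi_i$, where a factor is $1$ if $P_ig=0$.
Then $g_0\in C$ and $\|g-g_0\|_1\le\sum_i\|(P_ig-b_i)_+\|_1\le\Delta$. The
deficits $r_i=b_i-P_ig_0$ are nonnegative, vanish outside $J_i$, and satisfy
$\|r_i\|_1\le2\Delta$.

\emph{Step 2: fill the deficit.} By \eqref{room2} we have
$\rho_i:=P_i((1-g_0)1_{W_i})\ge r_i+\eta$ on $J_i$. Put
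\[
\alpha_i=1_{W_i}\,(r_i/\rho_i)\circ\pi_i\in[0,1],\qquad
g_1=1-(1-g_0)\prod_i(1-\alpha_i)\in C,
\]
with $r_i/\rho_i=0$ outside $J_i$. For each $i$,
\[
0\le g_1-g_0-(1-g_0)\alpha_i\le\sum_{j\ne i}\alpha_j,\qquad
P_i\bigl((1-g_0)\alpha_i\bigr)=r_i.
\]
Moreover $\alpha_j\le\eta^{-1}1_{W_j}\,r_j\circ\pi_j$. For $j\ne i$ the rays of
view $i$ cross those of view $j$ at a fixed angle, and
$W_j\subset\pi_i^{-1}(J_i')$. It follows that
\begin{equation}\label{small}
\|g_1-g_0\|_1\le c\,\Delta,\qquad 0\le P_ig_1-b_i\le c\,\Delta\,1_{J_i'}.
\end{equation}

\emph{Step 3: correct inside the skin.} The polygon $\bigcap_i\{|\pi_i|<1\}$
has two sides parallel to the rays of each view, so its chords along rays are
bounded below in length. Hence a finite union of scaled translates of it is
good. As $O$ is connected, there is a connected union $G$ of this kind with
$\overline G\subset O$ and $\pi_i(G)\supset J_i'$ for all $i$. It does not
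depend on $g$. We apply Lemma \ref{fredholm} with $R_i=P_i$.

Let $u\in\ker B^*$, that is, $\sum_iu_i\circ\pi_i=0$ on $G$. Differentiate, in
the sense of distributions, along the rays of all views but the $i$th. This
shows that $u_i$ is a polynomial on the interval $\pi_i(G)$. For these
polynomials the identity $\sum_iu_i\circ\pi_i=0$ holds on all of $\R^2$.
Therefore $u$ is orthogonal to $r=(P_i(f-g_1))_i$, and so $r\in\ran B$. By
Lemma \ref{fredholm}(i) and \eqref{small}, $r=B\phi$ with
$\|\phi\|_\infty\le c\Delta$.

Since $f$ is bounded away from $0$ and $1$ on $G$, there is
$0\le\vartheta\le c\Delta$ with $0\le\phi+\vartheta f\le\vartheta$ on $D$. Then
\[
g_2=\frac{g_1+\phi+\vartheta f}{1+\vartheta}
\]
lies in $\Omega(\bar b)$, and $|g_2-g_1|\le\vartheta$. This proves
\eqref{hoffman}, and hence \eqref{upper} with $a=2$.

For the lower bound, take a closed segment in $D\setminus\overline\Pi$ which is
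not parallel to any ray. Let $g$ be $f$ plus the indicator of its
$\tau$-neighbourhood. All solutions vanish outside $\Pi$. So for small $\tau$
we have $d(g,\Omega)\ge c^{-1}\tau^{1/2}$, while $\|Ag-\bar b\|\le c\tau$.
Apply \eqref{lower}, with $\tau$ a small multiple of $1/k$. The last assertion
of the theorem follows from Theorem \ref{T2}(ii).
\end{proof}

\section{Semi-convergence for three or more views}\label{S5}

We construct a function with vanishing views which lives on an infinite chain
of shrinking rectangles, and which cannot be imitated on any finite part of the
chain.

\begin{proposition}\label{chain}
For any $q\ge3$ parallel views there are measurable sets
$S_1\subset S_2\subset\cdots$ with union $S\subset D$, a measurable set
$E\subset S$, and a function $h$ with $|h|\le1_S$, such that
\begin{enumerate}
\item[(i)] $Ah=0$ and $\int_Eh\ne0$;
\item[(ii)] if $f,g\ge0$, $Af=Ag$, and $f$ vanishes outside some $S_N$, then
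$\int_Ef=\int_Eg$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to construct a bounded configuration in $\R^2$ with $h$ bounded,
since we can then scale $h$ and shrink everything into $D$. After a linear
change of variables, the first three views are given by $y_1$, $y_2$ and
$y_1+y_2$. We first let $q=3$.

\emph{The sets.} By the intermediate value theorem there are
$\theta\in(0.9,0.95)$ and $\zeta\in(-0.8,0)$ with
\begin{equation}\label{roots}
1-2\theta^3+\theta^7=0,\qquad\zeta^7-2\zeta^4+1=0.
\end{equation}
Note that $|\zeta|<\theta^2$ and $\theta^6>0.53$. Fix a transcendental number
$\xi\in(0.49,0.51)$, and for $\alpha,\beta\in\{0,1\}$ put
\[
a_\alpha=\xi-\alpha(1-\theta^3),\qquad a'_\beta=1-\xi-\beta(1-\theta^3).
\]
These numbers lie in $(0.2,0.51)$. By \eqref{roots}, the sum
$a_\alpha+a'_\beta$ equals $1$, $\theta^3$ or $\theta^7$ according as
$\alpha+\beta$ is $0$, $1$ or $2$. With $I=[1-\tau,1+\tau]$ and $n\ge0$ put
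\[
X_{n\alpha}=\theta^na_\alpha I,\qquad X'_{n\beta}=\theta^na'_\beta I,\qquad
Z_n=\theta^nI,\qquad Q_{n\alpha\beta}=X_{n\alpha}\times X'_{n\beta}.
\]
Consider the numbers $a_0/a_1$, $a_0'/a_1'$, $a_\alpha$, $a'_\beta$,
$a_\alpha+\theta^na'_\beta$ and $\theta^na_\alpha+a'_\beta$, where $n\ge1$.
They form a compact subset of $(0,\infty)$, and all are transcendental, whereas
$\theta$ is algebraic. So their logarithms have positive distance from
$\mathbb Z\log\theta$. We can therefore fix $0<\tau\le0.01$ so small that the
intervals within each of the three families are disjoint, and
\begin{equation}\label{nocross}
(X_{n\alpha}+X'_{n'\beta})\cap Z_l=\emptyset\qquad\text{whenever }n\ne n'.
\end{equation}
Put $Q_*=\{3\le y_1\le3.1,\ 0.53\le y_1+y_2\le1.1\}$. Let $S_N$ be the union of
$Q_*$ and all $Q_{n\alpha\beta}$ with $n<N$. Finally let $E=Q_{n_000}$, where
$\theta^{n_0}(1+\tau)\le0.01$.

\emph{Proof of (ii).} Since $g\ge0$, it vanishes on the rays which miss $S_N$.
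Apart from the rectangles $Q_{n\alpha\beta}$ with $n<N$, by \eqref{nocross}
only two kinds of points lie on three rays which meet $S_N$:
\begin{itemize}
\item points with $0<y_1,y_2<0.52$ and $y_1+y_2\ge0.53$;
\item points with $3\le y_1\le3.1$ and $-2.57\le y_2\le-1.9$.
\end{itemize}
At such points none of $y_1$, $y_2$, $y_1+y_2$ lies in $(0,0.01]$.

Let $n\ge n_0$. The integral of $g-f$ over each of the strips
$y_1\in X_{n\alpha}$ and $y_2\in X'_{n\beta}$ is zero. Hence its integral over
$Q_{n\alpha\beta}$ has the form $(-1)^{\alpha+\beta}m_n$. Integrating over the
strip $y_1+y_2\in Z_{n+7}$ gives
\[
m_{n+7}-2m_{n+4}+m_n=0\qquad(n\ge n_0).
\]
As $m_n=0$ for $n\ge N$, backward induction yields $m_{n_0}=0$.

\emph{Proof of (i).} We use the following correction. Let
$\varrho\in C_c^\infty(\R)$ have zero integral and zero first moment. Then
$\varrho=\chi''$, where $\chi$ is supported in the convex hull of the support
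of $\varrho$. If $\varphi\in C_c^\infty(\R)$ has integral one, then
\begin{equation}\label{corr}
\partial_1\partial_2\bigl[\varphi(y_1)\chi(y_1+y_2)\bigr]
\quad\text{has the marginals }0,\ 0,\ \varrho
\end{equation}
with respect to $y_1$, $y_2$ and $y_1+y_2$.

Let $\psi$ be a smooth probability density with mean $1$ and very small
support, and put $\psi_l=\theta^{-l}\psi(\theta^{-l}\,\cdot)$. Place translates
of one smooth even probability density on $\R^2$, also with very small support,
at the four points $(a_\alpha,a'_\beta)$. By \eqref{corr} we can change the
third marginal of each translate to $\psi_l$, where
$\theta^l=a_\alpha+a'_\beta$. This keeps the first two marginals, and the
support stays in $Q_{0\alpha\beta}$. Let $h_0$ be the sum of the four functions
with the signs $(-1)^{\alpha+\beta}$. Its marginals are $0$, $0$ and
$\psi_0-2\psi_3+\psi_7$. The series
\[
h_1(y)=\sum_{n\ge0}\zeta^n\theta^{-2n}h_0(\theta^{-n}y)
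\]
converges uniformly, because $|\zeta|<\theta^2$. Its marginals are $0$, $0$ and
\[
\varrho=\sum_{n\ge0}\zeta^n(\psi_n-2\psi_{n+3}+\psi_{n+7}).
\]
By the first equation in \eqref{roots}, each term has zero integral and zero
first moment. By the second, the coefficient of $\psi_l$ vanishes for $l\ge7$.
So $\varrho$ is smooth and supported in $[0.53,1.1]$. Subtract from $h_1$ the
function \eqref{corr}, with $\varphi$ supported in $[3,3.1]$. The result $h$ is
bounded, vanishes outside $S$, has zero marginals, and satisfies
$\int_Eh=\zeta^{n_0}$.

\emph{More views.} For $j\ge4$ let $v_j\ne0$ point along the rays of view $j$.
For $T\subset\{4,\dots,q\}$ put $v_T=\sum_{j\in T}l_jv_j$, with real numbers
$l_j$. Unless $T=T'=T''$, the number
\[
y_1(v_T)+y_2(v_{T'})-(y_1+y_2)(v_{T''})
\]
is a nonzero linear function of $(l_j)$, because none of $y_1$, $y_2$,
$y_1+y_2$ vanishes at $v_j$. Choose $(l_j)$ so that all these numbers exceed
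$12$ in modulus. Replace $S_N$ by $\bigcup_T(S_N+v_T)$ and $h$ by
$\sum_T(-1)^{\#T}h(\cdot-v_T)$, and keep $E$.

The original configuration lies in the hexagon
$H=\{|y_1|,|y_2|,|y_1+y_2|\le4\}$, which is an intersection of three strips. By
the choice of $(l_j)$, three strips of different directions taken from the
hexagons $H+v_T$ meet only if they belong to the same hexagon. So the copies
are disjoint, and (i) holds. In (ii), $g$ vanishes outside the hexagons, and
the strips of $H$ meet no other hexagon. Hence $f1_H$ and $g1_H$ have the same
three marginals, and the case $q=3$ applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) The images $f^\pm=(1_S\pm h)/2\in C$ have the same data $\bar b$. Given
$z$, one of them, say $f$, satisfies
$|\int_E(f-z)|\ge\frac12|\int_Eh|$. Put $b_n=A(f1_{S_{n_0+n}})$. Then
$b_n\to\bar b$. By Proposition \ref{chain}(ii), every $g\in\Omega(b_n)$ has
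$\int_Eg=\int_Ef$. So we can take $c_0=\frac12|E|^{-1/2}|\int_Eh|$. The two
statements about $x_n^k$ follow from Theorem \ref{T2}.

(ii) The set $\mathcal S=\{f:0\le f\le1_S\}$ is closed in $L^2(D)$. Let
$X_k(f)$ be the $k$th iterate for the data $Af$, and $X_\infty(f)$ the limit.
Each $X_k$ is continuous. If (ii) fails, then $\mathcal S$ is covered by the
closed sets
\[
\{f\in\mathcal S:\|X_k(f)-X_l(f)\|\le N(\epsilon_k+\epsilon_l)
\text{ for all }k,l\},\qquad N=1,2,\dots
\]
By Baire's theorem, one of them contains a nonempty relatively open set
$\mathcal U\subset\mathcal S$. On $\mathcal U$ the convergence is uniform, so
$X_\infty$ is continuous there.

By Proposition \ref{chain}(ii), $\int_EX_\infty(f)=\int_Ef$ whenever $f$
vanishes outside some $S_N$. Such $f$ are dense in $\mathcal S$, so the
identity holds throughout $\mathcal U$. Now $\mathcal U$ contains an $f$ which
is bounded away from $0$ and $1$ on $S$, and then also $f+\tau h$ for small
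$\tau>0$. These two images have the same data, and hence the same limit. This
contradicts $\int_Eh\ne0$.
\end{proof}

\begin{remark}\label{closed}
Let $D=\bigcap_i\{|\pi_i|<1\}$ and $R_i=P_i$. Then $D$ is good, so $A$ has
closed range by Lemma \ref{fredholm}. Without the constraint, $x^k-\bar x^k$
stays in $\ran A^*$. So \eqref{N2} gives $\|x^k-\bar x^k\|\le c\,\delta$ for
all $k$, and there is no semi-convergence. Theorem \ref{T4} holds on the same
domain. Thus the singular values of $A$ cannot bound the noise error of the
constrained iteration uniformly in $k$.
\end{remark}

\section{Conclusion}
The box constraint and the data from finitely many transversal views are
boundedly regular for every object. Therefore P-BIM converges in norm for all
blocks, weights and almost cyclic controls, and with early stopping it is a
regularization method. For two parallel views and admissible data no stopping
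is needed. From three views on it is needed, and no rate holds for all objects,
although objects with a grey skin have the rate $k^{-1/2}$.

Section \ref{S2} uses no planar geometry beyond transversality, so Theorems
\ref{T1} and \ref{T2} also cover finitely many hyperplane views in any
dimension. They do not cover line integrals in three dimensions, where
transversality fails. We also leave open whether Proposition \ref{cone} holds
for $r=2$.

\end{document}
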